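# A Short Proof of Local Ideality for the Three-Period High Dimensional UC Formulation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Li, Xu, Zhang and Fang gave a three-period formulation of a thermal unit whose continuous relaxation is the convex hull of its mixed-integer points, and they identified facets of this hull with and without ramping inequalities. Their proofs use total unimodularity, a lemma on extensions of integral polyhedra, and 69 tabulated points. This paper gives a short, self-contained proof. In suitable coordinates, the eight on/off patterns are the origin, six unit vectors, and the sum of two of these vectors. One formula then writes every fractional point as a convex combination of mixed-integer points, and the facets follow from the rank–nullity theorem. The argument also determines the boundary cases in which three of the original facet claims fail.**

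## NOMENCLATURE

Indices:

- $j,k,l$: periods $1,2,3$, standing for $t-1,t,t+1$.
- $\sigma$: on/off pattern in $\{0,1\}^3$, written as a word such as $011$.

Operators:

- $[\cdot]^+$: $\max(0,\cdot)$.
- $\operatorname{conv}$, $\dim$: convex hull and affine dimension.

Constants:

- $a,b$: normalized startup and shutdown limits ($\tilde P_{\rm start},\tilde P_{\rm shut}$ in [1]).
- $r_+,r_-$: normalized ramp limits ($\tilde P_{\rm up},\tilde P_{\rm down}$ in [1]).
- $T_{\rm on},T_{\rm off}$: minimum up and down times.
- $m$: $6$ if $T_{\rm on}=1$, and $5$ if $T_{\rm on}\ge2$.

Variables:

- $p_j$: normalized output above the minimum level.
- $u_j,s_j,d_j$: commitment, startup and shutdown indicators.
- $\tau$: indicator of the pattern $010$ ($\mathcal T_t^3$ in [1]).

## I. INTRODUCTION

Unit commitment (UC) problems are usually solved by mixed integer programming, and the solution time depends heavily on how tightly each generator is described. The best possible description of a group of constraints is a *locally ideal* one, whose continuous relaxation equals the convex hull of its mixed-integer points.

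Several such descriptions are known. [2] treats minimum up/down times, and [3] adds generation limits with startup and shutdown capabilities. [4] treats two-period ramping. [5] gives three-period hulls for equal upward and downward ramp rates, and [6] gives an extended formulation for a whole horizon. Yang et al. [1] add one state variable to a three-period window. Their main result, Theorem 1 of [1], gives the convex hull of the resulting generation-limit model, its dimension, and six facets. Their Theorem 2 gives the dimension and facets after ramping inequalities are added.

The hull proof in [1] pivots a matrix to establish total unimodularity and then invokes Lemma 4 of [3]. A lemma of the same kind appears as Lemma III.1 of [8]. The sequel [7] treats longer windows with one variable per operating interval, and obtains integrality from the total unimodularity of interval matrices.

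This paper makes three contributions:

1) We prove Theorem 1 of [1] by one explicit convex combination and a dimension count. The only outside result used is the rank–nullity theorem.

2) We obtain Theorem 2 of [1] from the same count.

3) We show that three facet claims of [1] fail at certain zero values of $a$ and $b$, and we determine exactly when. For $a,b>0$, both theorems are proved as stated there.

Several ingredients have earlier sources. Our coordinates are the interval variables of [7] for a window of length three, and the relations defining them are essentially (41)–(43) of [1]. Explicit pattern weights are used in [5]; ours reduce to its (21) when $T_{\rm on}=T_{\rm off}=2$. Our scaling of the outputs is a constructive form of the extension lemmas of [3], [8]. The dimension count is the usual reason why optimally lifted inequalities give facets of a disjunctive hull; see [9]. Theorem 2 also uses the familiar fact that solutions of difference constraints are closed under coordinatewise minimum. Since [7] gives necessary and sufficient facet conditions for its own polytopes, no priority is claimed for the boundary cases.

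Section II states the formulation, and Section III contains the proofs. Section IV compares them with earlier arguments and discusses their scope. Section V concludes.

## II. THE THREE-PERIOD FORMULATION

We fix one unit and one window, and write
$$p=(p_1,p_2,p_3),\qquad y=(u_1,u_2,u_3,s_2,s_3,d_2,d_3,\tau).$$
As in [1], variables outside the window are omitted, and
$$a,b\ge0,\qquad 0<r_\pm<\tfrac12,\qquad a+r_+<1,\qquad b+r_-<1.$$

### A. State constraints

The logical and minimum up/down time constraints are
$$s_j-d_j=u_j-u_{j-1},\qquad j=2,3, \tag{1}$$
$$s_j\le u_j,\quad d_j\le 1-u_j,\qquad j=2,3, \tag{2}$$
$$s_2+s_3\le u_3,\quad \tau=0\qquad\text{if }T_{\rm on}\ge2, \tag{3}$$
$$d_2+d_3\le 1-u_3\qquad\text{if }T_{\rm off}\ge2. \tag{4}$$
The additional variable obeys (47)–(49) of [1]:
$$\tau\ge s_2+d_3-u_2, \tag{5}$$
$$\tau\le s_2, \tag{6}$$
$$\tau\le d_3. \tag{7}$$

### B. Generation limits

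Inequalities (50), (46) and (51) of [1] are
$$p_j\le U_j(y),\qquad j=1,2,3, \tag{8}$$
where
$$\begin{aligned}
U_1&=u_1-(1-b)d_2-(1-b-r_-)(d_3-\tau),\\
U_2&=u_2-(1-a)s_2-(1-b)d_3+(1-\max(a,b))\tau,\\
U_3&=u_3-(1-a)s_3-(1-a-r_+)(s_2-\tau).
\end{aligned}$$
Let $\mathcal B^R$ be the set of $(p,y)\in\mathbb R_+^3\times[0,1]^8$ satisfying (1)–(8). Let $\mathcal B^I$ be its subset with binary $y$.

### C. Ramping constraints

Inequalities (58)–(63) of [1] are
$$p_j-p_k\le R_{kj}(y),\qquad k\ne j, \tag{9}$$
where, in that order,
$$\begin{aligned}
R_{12}&=r_+u_2+(a-r_+)s_2-[r_+-b]^+(d_3-\tau)-[a-b]^+\tau,\\
R_{13}&=2r_+u_3+(a-r_+)(s_2-\tau)+(a-2r_+)s_3,\\
R_{23}&=r_+u_3+(a-r_+)s_3,\\
R_{32}&=r_-u_2+(b-r_-)d_3-[r_--a]^+(s_2-\tau)-[b-a]^+\tau,\\
R_{31}&=2r_-u_1+(b-r_-)(d_3-\tau)+(b-2r_-)d_2,\\
R_{21}&=r_-u_1+(b-r_-)d_2.
\end{aligned}$$
Let $\mathcal C^I$ be the set of points of $\mathcal B^I$ satisfying (9).

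## III. METHODOLOGY FOR THE PROOFS IN THREE PERIODS

### A. Coordinates for the state variables

A pattern $\sigma$ has the state vector $y^\sigma$ given by
$$u=\sigma,\qquad s_j=[u_j-u_{j-1}]^+,\qquad d_j=[u_{j-1}-u_j]^+,\qquad \tau=s_2d_3.$$
These vectors satisfy (1)–(7), except that (3) excludes $010$ and (4) excludes $101$. We call a pattern *admissible* if it is not excluded.

Define
$$\begin{gathered}
z_{010}=\tau,\qquad z_{011}=s_2-\tau,\qquad z_{110}=d_3-\tau,\\
z_{111}=u_2-s_2-d_3+\tau,\qquad z_{100}=d_2,\qquad z_{001}=s_3.
\end{gathered}\tag{10}$$
These are linear coordinates on the solution space of (1): they determine $\tau,s_2,d_3,u_2,d_2,s_3$ in turn, and (1) then determines $u_1,u_3$. The slacks of (5), (6), (7) are $z_{111},z_{011},z_{110}$.

In these coordinates, each of the six patterns named in (10) is the corresponding unit vector. The other two satisfy
$$y^{000}=0,\qquad y^{101}=y^{100}+y^{001}. \tag{11}$$
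Hence the admissible state vectors have dimension $m$.

Table I lists $U_j^\sigma:=U_j(y^\sigma)$, and the rows for $000$ and $101$ follow from (11) by linearity. All values are nonnegative. For admissible $\sigma$, we have $(p,y^\sigma)\in\mathcal B^I$ exactly when $p$ lies in the box $0\le p\le U^\sigma$.

**TABLE I. GENERATION LIMITS AT THE UNIT VECTORS**

| $\sigma$ | $U_1^\sigma$ | $U_2^\sigma$ | $U_3^\sigma$ |
|---|---|---|---|
| 100 | $b$ | 0 | 0 |
| 010 | 0 | $\min(a,b)$ | 0 |
| 001 | 0 | 0 | $a$ |
| 110 | $b+r_-$ | $b$ | 0 |
| 011 | 0 | $a$ | $a+r_+$ |
| 111 | 1 | 1 | 1 |

For a nonempty set $X$ of points $(p,y)$, its *slice* over $\sigma$ is $X^\sigma=\{p:(p,y^\sigma)\in X\}$. Let $V(X)\subseteq\mathbb R^3$ be spanned by the differences of points lying in a common slice. Then
$$\dim X\ \ge\ \dim\{y^\sigma:X^\sigma\ne\emptyset\}+\dim V(X). \tag{12}$$
This is rank–nullity for the projection $(p,y)\mapsto y$ on the span of $X-X$. Its image contains the differences of the listed $y^\sigma$, and its kernel contains $V(X)\times\{0\}$.

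### B. The locally ideal model

**Theorem 1**: We have $\operatorname{conv}(\mathcal B^I)=\mathcal B^R$. This polytope has dimension $m+3$, that is, $9$ if $T_{\rm on}=1$ and $8$ if $T_{\rm on}\ge2$. Each inequality (8) defines a facet. If $T_{\rm on}=1$, then (6) and (7) define facets, and (5) defines a facet if and only if $a+b>0$.

**Proof.** *1) Convex hull.* Since $\mathcal B^R$ is convex and contains $\mathcal B^I$, it suffices to decompose a given $(p,y)\in\mathcal B^R$. Its six coordinates $z_\sigma$ are nonnegative, and their sum is $S=u_2+d_2+s_3$. Put $\mu=[S-1]^+$ and
$$\lambda_{000}=[1-S]^+,\qquad\lambda_{101}=\mu,\qquad\lambda_{100}=d_2-\mu,\qquad\lambda_{001}=s_3-\mu,$$
with $\lambda_\sigma=z_\sigma$ for the other four patterns. These weights sum to $1$, and (11) gives $y=\sum_\sigma\lambda_\sigma y^\sigma$.

By (1), $1-u_3-d_3=1-u_2-s_3$. Thus (2) gives $d_2,s_3\le1-u_2$, so $\mu\le\min(d_2,s_3)$ and all weights are nonnegative. By the same identity, (4) says $S\le1$, so it forces $\lambda_{101}=0$. Constraint (3) forces $\lambda_{010}=0$. Hence only admissible patterns have positive weight.

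Since $0\le p_j\le U_j(y)$, we can write $p_j=\theta_jU_j(y)$ with $\theta_j\in[0,1]$. Linearity of $U_j$ gives
$$(p,y)=\sum_\sigma\lambda_\sigma\,\bigl(\theta_1U_1^\sigma,\ \theta_2U_2^\sigma,\ \theta_3U_3^\sigma,\ y^\sigma\bigr), \tag{13}$$
which is a convex combination of points of $\mathcal B^I$.

*2) Dimension.* The equations in (1) and (3) bound the dimension by $m+3$. Every admissible slice of $\mathcal B^I$ is nonempty, and the slice over $111$ is a cube. So (12) gives equality.

*3) Facets.* Each inequality in question is strict at $(0,y^\sigma)$ for some $\sigma\in\{111,011,110\}$. It therefore defines a facet if the set $X$ of its tight points in $\mathcal B^I$ has dimension at least $m+2$.

For (8), every admissible slice $X^\sigma$ contains $U^\sigma$, and $X^{111}$ is a square. So (12) gives $\dim X\ge m+2$.

Now let $T_{\rm on}=1$. For (5), (6) or (7), the slack is one coordinate of $z$. Thus $X$ contains the whole boxes over the origin and the other five unit vectors. By (12), it suffices to show $V(X)=\mathbb R^3$. For (6) and (7), this follows from the cube over $111$. For (5), the boxes over $110$ and $011$ supply the directions $(1,0,0)$ and $(0,0,1)$, and one of them supplies $(0,1,0)$ if $a+b>0$.

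Finally, if $a=b=0$, then $U_2=z_{111}$. Both coordinates $z_{111}$ and $p_2$ then vanish on the face of (5), so this face has dimension at most $7$. ∎

*Remark 1*: The proof uses nothing about the entries $b+r_-$ and $a+r_+$ of Table I except that they are positive. It therefore also covers the variants in [1] where they are truncated at $1$, or replaced by $1$ as in its Remark 1.

*Remark 2*: If the unit's history fixes some $u_j$ to $0$ or $1$, every pattern of positive weight in (13) has that same value. The hull identity is thus preserved, although the dimension drops.

### C. The model with ramping constraints

**Theorem 2**: The polytope $\operatorname{conv}(\mathcal C^I)$ has dimension $m+3$, and all facet statements of Theorem 1 hold for it. The four inequalities (9) with $|j-k|=1$ define facets. The inequality $p_3-p_1\le R_{13}$ defines a facet if and only if $b>0$, and $p_1-p_3\le R_{31}$ does so if and only if $a>0$.

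For $T_{\rm on}\ge2$, Theorem 2 of [1] prints $\mathcal B^I_t$ in its facet claim where $\mathcal C^I_t$ is meant.

**Proof.** *1) Slices.* Fix an admissible $\sigma$. Put $\rho_{kk}=0$. For $k\ne j$, put
$$\rho_{kj}=\max\{(j-k)r_+,\ (k-j)r_-\}$$
if the unit is on in all periods between $k$ and $j$ inclusive, and $\rho_{kj}=\infty$ otherwise. The displayed maximum is subadditive in $j-k$, so $\rho_{kj}\le\rho_{kl}+\rho_{lj}$.

Substitution in (9), recorded in the Appendix, gives
$$R_{kj}(y^\sigma)=\min(U_j^\sigma,\rho_{kj}). \tag{14}$$
The bound $p_j-p_k\le U_j^\sigma$ holds throughout the box. Hence the slice of $\mathcal C^I$ over $\sigma$ is
$$F^\sigma=\{p:\ 0\le p\le U^\sigma,\ \ p_j\le p_l+\rho_{lj}\ \text{for all }l,j\}.$$

By Table I, $U^\sigma\in F^\sigma$; only the rows $110$, $011$, $111$ need checking. For fixed $k$, define $q_j=\min(U_j^\sigma,\rho_{kj})$. Then
$$q_j\le\min(U_l^\sigma+\rho_{lj},\ \rho_{kl}+\rho_{lj})=q_l+\rho_{lj},$$
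so $q\in F^\sigma$. As $q_k=0$, (14) shows that $q$ is tight for $p_j-p_k\le R_{kj}$. Thus each inequality in (8) and (9) has a tight point in every admissible slice.

*2) Dimension and state inequalities.* Let $\varepsilon=\min(r_+,r_-)$. The slice $F^\sigma$ contains the intersection of its box with $[0,\varepsilon]^3$, so it spans the same directions as the box. The arguments of Theorem 1 for the dimension and for (5)–(7) therefore apply unchanged.

*3) Generation and ramping inequalities.* All of (8) and (9) are strict at $(0,y^{111})$. By part 1 and (12), such an inequality defines a facet once its tight set $X\subseteq\mathcal C^I$ satisfies $\dim V(X)\ge2$.

For (8), use a side of the cube $[1-\varepsilon,1]^3\subseteq F^{111}$.

For (9), use the coordinates $(p_2,\ p_2-p_1,\ p_3-p_2)$. Since $r_\pm<\frac12$, the slice $F^{111}$ contains the box $I\times[-r_-,r_+]^2$ in these coordinates, where $I$ is a small interval around $\frac12$. Each inequality with $|j-k|=1$ is tight on a side of this box, and so defines a facet.

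The two remaining inequalities are each tight on an edge of this box, whose direction in $p$ is $(1,1,1)$. A second direction comes from the points $p=(0,x,0)$. They are feasible and tight for $R_{13}$ over $110$ when $0\le x\le\min(b,\varepsilon)$, and for $R_{31}$ over $011$ when $0\le x\le\min(a,\varepsilon)$. This gives the facets when $b>0$ and $a>0$, respectively.

If $b=0$, the Appendix shows $R_{13}=R_{12}+R_{23}$. If $a=0$, it shows $R_{31}=R_{32}+R_{21}$. In either case the face is the intersection of two facets that differ over $111$, so it is not a facet. ∎

## IV. COMPARISON AND ANALYSIS

### A. Comparison with earlier proofs

Table II shows what replaces each step of the earlier arguments. All choices of $T_{\rm on}$ and $T_{\rm off}$ are handled together.

**TABLE II. COMPARISON OF THE ARGUMENTS**

| Step | Earlier argument | This paper |
|---|---|---|
| State variables | Total unimodularity, by pivoting [1] or interval matrices [7] | The weights $\lambda_\sigma$ |
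| Outputs | An extension lemma [3], [8] | The identity (13) |
| Dimension; state and generation facets | Affine independence of subsets of 15 points, three of which vary with the inequality [1] | (12), applied to boxes |
| Ramping facets | Six tables of nine points [1] | (12), the point $q$, a box and two segments |

### B. Scope of the results

Both theorems concern a single window. Corollary 1 of [1] asserts, without a written proof, that imposing (5)–(8) on every window also gives the hull over a whole horizon. That assertion is false in general.

Take four periods and $T_{\rm on}=3$. Average the state vectors of $0111$ and $1110$, and set
$$p_1=p_3=p_4=0,\qquad p_2=\tfrac12\bigl(1+\min(a,\ b+r_-)\bigr).$$
The two windows bound $p_2$ by $\frac12(a+1)$ and $\frac12(1+b+r_-)$, so this point lies in the relaxation.

Any decomposition into mixed-integer points uses only schedules with $u_2=u_3=1$, and $0110$ violates the minimum up time. Since $u_1=u_4=\frac12$, the schedules $0111$ and $1110$ must each have weight $\frac12$. This forces $p_2\le\frac12(a+b+r_-)$. The chosen $p_2$ is larger, because $\max(a,b+r_-)<1$.

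## V. CONCLUSION

The three-period model of [1] consists of boxes placed over the origin, six unit vectors, and one sum of two of them. Its local ideality follows from the explicit decomposition (13). Its dimension and the stated facets, with or without ramping, follow from the count (12). The only exceptions to the facet claims in Theorems 1 and 2 of [1] are its (47) when $a=b=0$, its (59) when $b=0$, and its (62) when $a=0$.

## APPENDIX

Table A.I evaluates the right-hand sides of (9). The rows for $000$ and $101$ follow from (11) by linearity. Comparison with Table I gives (14).

**TABLE A.I. RAMPING LIMITS AT THE UNIT VECTORS**

| $\sigma$ | $R_{12}$ | $R_{23}$ | $R_{13}$ | $R_{32}$ | $R_{21}$ | $R_{31}$ |
|---|---|---|---|---|---|---|
| 100 | 0 | 0 | 0 | 0 | $b$ | $b$ |
| 010 | $\min(a,b)$ | 0 | 0 | $\min(a,b)$ | 0 | 0 |
| 001 | 0 | $a$ | $a$ | 0 | 0 | 0 |
| 110 | $\min(b,r_+)$ | 0 | 0 | $b$ | $r_-$ | $b+r_-$ |
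| 011 | $a$ | $r_+$ | $a+r_+$ | $\min(a,r_-)$ | 0 | 0 |
| 111 | $r_+$ | $r_+$ | $2r_+$ | $r_-$ | $r_-$ | $2r_-$ |
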